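# A SHORT PROOF OF TT-PARALIND UNIQUENESS WITH TWO FULL-RANK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A high-order canonical polyadic decomposition (CPD) can be stored as a tensor train (TT), and one wants to read its loading matrices from the cores. Zniyed, Miron, Boyer and Brie proved that this can be done uniquely for an exact rank-$R$ model with linearly dependent loadings (PARALIND). Their main assumptions are that the two end factors have full column rank and that the two neighbouring factors have no proportional columns. Their proof relies on Kruskal's theorem, on a uni-mode uniqueness theorem, and on the uniqueness of minimal trains up to changes of basis. This note gives a self-contained proof that needs none of these and uses no eigenspaces. Two factorizations of one matrix give the form of all the cores, and the entries of the resulting identity give partial and full uniqueness. The same step shows that one column permutation serves all modes.

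***Index Terms*** — Tensor train, CPD, PARALIND, uniqueness, elementary proof

## 1. INTRODUCTION

The CPD owes much of its usefulness to the uniqueness of its factors, and the tensor train [1] makes tensors of high order manageable. The two formats were linked in [2, 3], where the factors of a high-order CPD are computed from third-order TT-cores. Zniyed, Miron, Boyer and Brie [4] treated the PARALIND model [5], in which the inner factors may be rank deficient. Their main result [4, Theorem 3] says that all loading matrices $P_1,\dots,P_Q$ of a rank-$R$ CPD can be uniquely recovered from the TT-cores if

$$
\begin{cases}
\operatorname{rank}P_1=\operatorname{rank}P_Q=R,\\
\operatorname{rank}P_q\ge 2,\quad 2<q<Q-1,\\
\operatorname{krank}P_2\ge2,\quad \operatorname{krank}P_{Q-1}\ge 2 .
\end{cases}\tag{1}
$$

Their proof applies the theorems of Kruskal [6] and of Guo et al. [7] to the individual cores.

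Lighter tools are available for this purpose. Uniqueness of a third-order CPD with two full-rank factors goes back to Jennrich and Harshman [8, 9]. Rhodes [10, Lemma 1 and Corollary 2] gives a concise proof, partial uniqueness included, by simultaneous eigenspaces. Other proofs use the rank-one matrices in a subspace [11, 12] or rank arguments [13, Appendix B]. To use any of them on a train, one must first determine the form of the cores, for instance from the uniqueness of minimal trains [14]. One must then match the permutations of the different cores, as in [3, Lemma 3], where uniqueness of the CPD is assumed.

This note replaces these stages by one computation. It proves the three theorems of [4], without the conditions $\operatorname{rank}P_q\ge2$. Three of its ingredients are borrowed:

- Contracting with a vector orthogonal to no column, and comparing two rank factorizations, is the opening step of Rhodes's lemma.
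- Comparing entries in a relation between diagonal matrices is the classical way to show that a diagonalization is unique, in the spirit of [9].
- Writing a CPD as a train with diagonal slices is standard [1], [3, Lemma 1].

The contribution is to perform the contraction along the whole train, where it yields the form of every core, and then to follow a nonzero entry from one core to the next.

The notation is as follows. All arrays are real, or all are complex, and $Q\ge3$. Modes $2,\dots,Q-1$ are called *inner*. The matrix $P_q$ has size $N_q\times R$ and columns $p_{q,r}$, and

$$[\![P_1,\dots,P_Q]\!]=\sum_{r=1}^R p_{1,r}\otimes\cdots\otimes p_{Q,r}.$$

The condition $\operatorname{krank}P\ge2$ means that any two columns of $P$ are linearly independent. We write $P\sim P'$ if $P$ and $P'$ agree up to a permutation and a nonzero scaling of the columns. Contracting the inner modes of a tensor $\mathcal X$ with vectors $y_2,\dots,y_{Q-1}$ gives the $N_1\times N_Q$ matrix $\mathcal X(y_2,\dots,y_{Q-1})$. In particular, $\mathcal G(y)=\sum_n y_n\,\mathcal G(:,n,:)$ for a third-order tensor $\mathcal G$.

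## 2. FROM PARALIND TO THE TT-CORES

### 2.1. Tensor trains

**Definition 1.** *A train for $\mathcal X$ with ranks $R_1,\dots,R_{Q-1}$ consists of cores $G_1$, $\mathcal G_q$ ($q$ inner) and $G_Q$, of sizes $N_1\times R_1$, $R_{q-1}\times N_q\times R_q$ and $R_{Q-1}\times N_Q$, such that for all $y_2,\dots,y_{Q-1}$,*

$$\mathcal X(y_2,\dots,y_{Q-1})=G_1\,\mathcal G_2(y_2)\cdots\mathcal G_{Q-1}(y_{Q-1})\,G_Q .$$

Taking coordinate vectors for the $y_q$ gives the usual entrywise definition. The identity $\mathcal X=[\![P_1,\dots,P_Q]\!]$ is equivalent to

$$\mathcal X(y_2,\dots,y_{Q-1})=P_1D_2(y_2)\cdots D_{Q-1}(y_{Q-1})P_Q^{\mathsf T},\qquad D_q(y)=\operatorname{diag}(P_q^{\mathsf T}y).\tag{2}$$

So an $R$-term decomposition is a train with ranks $R$ and diagonal inner slices.

The "estimated cores" of [4] form a train with ranks $R$, computed by TT-SVD in exact arithmetic. The results below hold for every train with ranks at most $R$, however it was obtained.

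### 2.2. The form of the cores

Throughout, we assume:

**(A)** $\mathcal X=[\![P_1,\dots,P_Q]\!]$, $\operatorname{rank}P_1=\operatorname{rank}P_Q=R$, and no $P_q$ has a zero column.

The last requirement is part of the setting of [4], since a CPD of rank $R$ has no zero term. It cannot be dropped, because the other vectors of a zero term would be arbitrary. The inner factors are otherwise unrestricted, so any PARALIND structure $P_q=\tilde P_q\Phi_q$ is allowed.

**Theorem 1 (Form of the cores).** *Assume (A). Every train for $\mathcal X$ with ranks $R_q\le R$ has all its ranks equal to $R$, and there are invertible matrices $U_1,\dots,U_{Q-1}$ such that*

$$G_1=P_1U_1^{-1},\qquad \mathcal G_q(y)=U_{q-1}D_q(y)U_q^{-1},\qquad G_Q=U_{Q-1}P_Q^{\mathsf T}.\tag{3}$$

*In particular, $\mathcal G_q=[\![U_{q-1},P_q,U_q^{-\mathsf T}]\!]$ for every inner $q$.*

*Proof.* For each inner $q$, choose $w_q$ outside the $R$ hyperplanes $w^{\mathsf T}p_{q,r}=0$. Then $\Lambda_q=D_q(w_q)$ is invertible. Put $H_q=\mathcal G_q(w_q)$. For $1\le q\le Q-1$, cut both expressions for the matrix $\mathcal X(w_2,\dots,w_{Q-1})$ after position $q$:

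$$
\underbrace{G_1H_2\cdots H_q}_{L_q}\ \underbrace{H_{q+1}\cdots H_{Q-1}G_Q}_{M_q}
=\underbrace{P_1\Lambda_2\cdots\Lambda_q}_{A_q}\ \underbrace{\Lambda_{q+1}\cdots\Lambda_{Q-1}P_Q^{\mathsf T}}_{B_q}.\tag{4}
$$

By (A), $A_q$ has a left inverse $A_q^\dagger$ and $B_q$ has a right inverse $B_q^\dagger$. Set $U_q=M_qB_q^\dagger$, of size $R_q\times R$. By (4), $(A_q^\dagger L_q)U_q=I_R$. Hence $R_q=R$ and $A_q^\dagger L_q=U_q^{-1}$.

Multiplying (4) on one side only gives $L_qU_q=A_q$ and $U_q^{-1}M_q=B_q$. For $q=1$ and $q=Q-1$ respectively, these are the formulas for $G_1$ and $G_Q$.

For an inner $q$, replace $w_q$ by an arbitrary $y$ in the contraction:

$$L_{q-1}\,\mathcal G_q(y)\,M_q=A_{q-1}D_q(y)B_q .$$

Multiplying by $A_{q-1}^\dagger$ on the left and $B_q^\dagger$ on the right gives $U_{q-1}^{-1}\mathcal G_q(y)U_q=D_q(y)$. ∎

## 3. UNIQUENESS OF THE LOADING MATRICES

Each theorem below has two parts. Part (a) concerns the tensor that the cores represent, and gives one permutation for all modes. Part (b) concerns decompositions of the separate cores, which is how recovery is carried out in [4].

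**Theorem 2 (Partial uniqueness).** *Assume (A).*

*(a) If $\mathcal X=[\![\bar P_1,\dots,\bar P_Q]\!]$ with at most $R$ terms, then there are exactly $R$ terms. After one reordering of them, $\bar P_q=P_q\Delta_q$ for every inner $q$, with $\Delta_q$ diagonal and invertible.*

*(b) In any train for $\mathcal X$ with ranks $R$, every $R$-term decomposition $\mathcal G_q=[\![E_q,\hat P_q,F_q]\!]$ of an inner core has $\hat P_q\sim P_q$.*

*Proof.* (a) By (2), the second decomposition is a train, with slices $\bar D_q(y)=\operatorname{diag}(\bar P_q^{\mathsf T}y)$. By Theorem 1 it has $R$ terms, and

$$\bar P_1=P_1U_1^{-1},\qquad \bar D_q(y)\,U_q=U_{q-1}D_q(y),\qquad \bar P_Q=P_QU_{Q-1}^{\mathsf T}.\tag{5}$$

Write $u_q(s,r)$ for the entries of $U_q$. Since $y$ is arbitrary, entry $(s,r)$ of the middle identity says that

$$\boxed{\,u_q(s,r)\,\bar p_{q,s}=u_{q-1}(s,r)\,p_{q,r}\,}\qquad(q\text{ inner}).\tag{6}$$

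Reordering the terms of the second decomposition permutes the rows of all the $U_q$ in the same way. Some term in the expansion of $\det U_1$ is nonzero, so we can reorder to make $u_1(r,r)\ne0$ for all $r$.

Now take $s=r$ in (6), for $q=2,\dots,Q-1$ in turn. Each time the right side is nonzero. Hence $u_q(r,r)\ne0$ and

$$\bar p_{q,r}=\delta_{q,r}\,p_{q,r},\qquad \delta_{q,r}=\frac{u_{q-1}(r,r)}{u_q(r,r)}\neq0.\tag{7}$$

(b) By Theorem 1, $\mathcal G_q=[\![U_{q-1},P_q,U_q^{-\mathsf T}]\!]$ is a third-order tensor satisfying (A). Apply (a) to it. ∎

If the two full-rank factors lie in other modes, relabel these modes as $1$ and $Q$, as is done in [4]. This gives [4, Theorem 2].

**Theorem 3 (Full uniqueness).** *Assume (A), $\operatorname{krank}P_2\ge2$ and $\operatorname{krank}P_{Q-1}\ge2$.*

*(a) If $\mathcal X=[\![\bar P_1,\dots,\bar P_Q]\!]$ with at most $R$ terms, then after one reordering of the terms, $\bar P_q=P_q\Delta_q$ for all $1\le q\le Q$. The $\Delta_q$ are diagonal and $\Delta_1\cdots\Delta_Q=I_R$.*

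*(b) Take any train for $\mathcal X$ with ranks $R$, and any $R$-term decompositions $\mathcal G_q=[\![E_q,\hat P_q,F_q]\!]$ of its inner cores. Then*

$$G_1E_2\sim P_1,\qquad \hat P_q\sim P_q\quad(q\text{ inner}),\qquad G_Q^{\mathsf T}F_{Q-1}\sim P_Q .$$

*Proof.* (a) Continue from the previous proof. Substituting (7) into (6) gives

$$u_q(s,r)\,\delta_{q,s}\,p_{q,s}=u_{q-1}(s,r)\,p_{q,r}.\tag{8}$$

Let $s\neq r$. For $q=2$ and for $q=Q-1$, the vectors $p_{q,s}$ and $p_{q,r}$ are independent, so both coefficients in (8) vanish. Thus $U_1$ and $U_{Q-1}$ are diagonal. By (5) we may take $\Delta_1=U_1^{-1}$ and $\Delta_Q=U_{Q-1}$. By (7), the product $\Delta_1\cdots\Delta_Q$ telescopes to $I_R$.

(b) Theorem 2(b) gives the inner factors. Let the $U_q$ now be the matrices in (3) for the given train. Part (a), applied to the third-order tensors $\mathcal G_2$ and $\mathcal G_{Q-1}$, gives $E_2\sim U_1$ and $F_{Q-1}\sim U_{Q-1}^{-\mathsf T}$. Finally, $G_1U_1=P_1$ and $G_Q^{\mathsf T}U_{Q-1}^{-\mathsf T}=P_Q$ by (3). ∎

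A rank-$R$ CPD satisfying (1) meets the hypotheses of Theorem 3. This completes the proof of [4, Theorem 3], and nothing below is needed for it.

## 4. DISCUSSION

### 4.1. Comparison with earlier proofs

The shortest earlier route to Theorem 3 that I could assemble combines [14], [10] and [3]. Each of its three stages is removed or shortened here.

1. **Form of the cores.** That route checks that the diagonal train is minimal and then invokes the uniqueness of minimal trains, which concerns the unfoldings of $\mathcal X$. Here the single $N_1\times N_Q$ matrix in (4) suffices, and no unfolding or Khatri–Rao product appears.
2. **Uniqueness for each core.** That route compares rank factorizations a second time. It then identifies the simultaneous eigenspaces of a commuting family, groups proportional columns into classes, and repeats the argument for the transposes. Here Theorem 1 is reused, and the diagonal and off-diagonal entries of (6) finish the proof.
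3. **Matching the cores.** That route needs a further argument to align permutations and scalings. Here the permutation is chosen once, from $U_1$, and the scalings telescope.

Theorem 3(a) alone can also be obtained by quoting [15], or by merging the inner modes and quoting [9]. This leaves the work to the quoted theorem and does not describe the cores. For $Q=3$, the present proof is a variant of the classical one. Most of the saving comes from the fact that the same lines handle the whole train.

### 4.2. Less restrictive conditions

Equation (8) also gives the exact condition for uniqueness under (A). After merging the inner modes, this is Harshman's condition, whose sufficiency and necessity are both known [9], [12, Theorems 1.6 and 1.14].

**Proposition 1.** *Under (A), the conclusion of Theorem 3(a) holds if and only if*

**(C)** *for every $r\ne s$, the vectors $p_{q,r}$ and $p_{q,s}$ are independent for some inner $q$.*

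*Proof.* Assume (C) and fix $s\ne r$. The vectors in (8) are nonzero, so $u_{q-1}(s,r)$ and $u_q(s,r)$ vanish together for every inner $q$. By (C) they do vanish for one $q$, and hence for all. So every $U_q$ is diagonal, and we conclude as in Theorem 3(a).

If (C) fails for $r\neq s$, rescale so that $p_{q,r}=p_{q,s}$ for all inner $q$, absorbing the scalars into $p_{1,s}$. Replacing $p_{1,r}$ by $p_{1,r}+p_{1,s}$ and $p_{Q,s}$ by $p_{Q,s}-p_{Q,r}$ leaves $\mathcal X$ unchanged. The vector $p_{1,r}+p_{1,s}$ is proportional to no column of $P_1$, so uniqueness fails. ∎

### 4.3. An estimation scheme

Assume (A) and (C), and take any train with ranks $R$. Choose the $w_q$ so that $H_q=\mathcal G_q(w_q)$ is invertible, which by (3) holds for generic $w_q$. Put $T_1=I_R$ and $T_q=H_2\cdots H_q$. By (3),

$$K_q(y):=T_{q-1}\,\mathcal G_q(y)\,T_q^{-1}=U_1\,D_q(y)\Lambda_q^{-1}\,U_1^{-1}.$$

The eigenvalues of $\sum_q K_q(z_q)$ are therefore

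$$\sum_{q\text{ inner}} \frac{z_q^{\mathsf T}p_{q,r}}{w_q^{\mathsf T}p_{q,r}},\qquad r=1,\dots,R.$$

By (C), these are distinct linear forms in $(z_2,\dots,z_{Q-1})$, so they take distinct values for generic $z_q$. An eigenvector matrix $W$ then satisfies $W\sim U_1$. The cores

$$G_1W,\qquad W^{-1}K_q(y)W,\qquad W^{-1}T_{Q-1}G_Q$$

form a train for $\mathcal X$ with diagonal inner slices. By (2) and Proposition 1, they display the loading matrices with their columns aligned.

The eigenvector step is the classical one of [16], and a scheme that decomposes only one core already appears in [3, Algorithm 3]. The formula shows that exact recovery does not need $\operatorname{krank}P_q\ge2$ in every inner mode, the condition proposed for sequential recovery in [4, Section 4.2].

### 4.4. Perspectives

All statements here concern exact data, and none addresses stability under noise. The proof uses both full-rank factors in (4), so it does not settle the case of a single full-rank factor raised in [4].

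## 5. CONCLUSION

For a rank-$R$ CPD whose end factors have full column rank, two factorizations of one matrix determine every train with ranks $R$, up to changes of basis. Applied to a competing CPD, this gives identity (6). Its diagonal entries identify the inner factors. When $P_2$ and $P_{Q-1}$ have no proportional columns, its off-diagonal entries identify the two end factors as well.
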